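\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\algname}{\texttt{MobILE}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\de}{\widehat{d}^{\,e}}

\title{Counting Heads: A Short Proof of the \algname{} Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Kidambi, Chang and Sun, the regret bound for their algorithm \algname{} for Imitation Learning from Observation alone (ILFO). We sample each transition by first tossing a coin whose bias is the model's uncertainty, so that the real and the simulated trajectory agree until the first head. The bonus term in \algname's objective is then exactly twice the expected number of heads. One inequality, checked by asking whether a head occurred, replaces both the inductive proof of optimism and the simulation lemma. The algorithm, the bonus and the rates are unchanged. A four-state example shows that the argument gives the best horizon exponent that the theorem's hypotheses allow.
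\end{abstract}

\section{Introduction}

This paper concerns ILFO, in which a learner must match an expert's performance after seeing only the states that the expert visited. Kidambi, Chang and Sun~\cite{mobile} proposed \algname{} for this problem. It fits a transition model and matches the expert's state distribution inside that model, with a bonus for going where the model is uncertain. Their main theorem states that after $T$ episodes of length $H$, with $N$ expert samples, the best iterate has expected suboptimality
\begin{align}\label{eq:original}
O\left(\frac{H^{2.5}\sqrt{\Ical_T}}{\sqrt T}+H\sqrt{\frac{\ln(TH|\Fcal|)}{N}}\right),
\end{align}
where $\Ical_T$ is an information gain and $\Fcal$ is the discriminator class.

The proof in~\cite[Appendix A]{mobile} compares the model with the environment twice. A backward induction on $Q$-functions shows that the bonus makes the model optimistic. The simulation lemma, quoted from earlier work and applied to the optimistic value functions, then limits how optimistic it can be. We show that the two comparisons are the two sides of one elementary inequality between random variables.

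\paragraph{Our Contributions:}
\begin{enumerate}
\item We prove~\eqref{eq:original}, with explicit constants, by reading the bonus as an expected number of heads (Theorem~\ref{thm:main}). The proof has no Bellman equation, induction over the horizon or telescoping sum, and it never bounds a distance between trajectory distributions. The expert's sampling error is handled in expectation, which removes the high-probability event for the expert data and the union bound over iterations. The only outside tools are Hoeffding's lemma and the inequalities of Jensen and Cauchy--Schwarz.
\item As a complement, not needed for the proof, we show that the exponent $2.5$ cannot be lowered under the same hypotheses (Proposition~\ref{prop:tight}).
\end{enumerate}

\subsection{Related Works}

\noindent{\bf Imitation Learning.} The algorithm and the theorem are due to~\cite{mobile}. We also keep that paper's outer plan, which is the usual one for optimistic methods: compare the minimizer with the expert, then sum the uncertainties. An offline counterpart, with a penalty in place of the bonus, appears in~\cite{milo}. Later guarantees for online imitation, such as~\cite{moulin,li}, concern other algorithms under other assumptions. We know of no later proof of~\eqref{eq:original} itself.

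\noindent{\bf Coupling.} Splitting two distributions into a common part and two remainders, and choosing between these with a coin, is classical~\cite{lindvall}. Abate, Redig and Tkachev~\cite{abate} couple two processes step by step to bound the total variation distance between their laws. Kakade and Langford~\cite{cpi} and Schulman et al.~\cite{trpo} use the same device to compare two policies, and~\cite{alipour} uses a maximal coupling to compare two transition models.

\noindent{\bf Model-Based RL.} That model and environment agree until something unknown is met is the idea behind $E^3$~\cite{e3}, where the simulation lemma originates, and R-MAX~\cite{rmax}. Moulin, Neu and Viano~\cite{moulin} build a randomized form of this idea into their algorithm. Versions of the simulation lemma based on trajectory distributions and on overlaps appear in~\cite{foster} and~\cite{lobel}, respectively. Closest in spirit is a recent paper on low-rank MDPs~\cite{lowrank}. There a marking probability controls the model error along a whole trajectory, and this yields both optimism and a policy error bound for that paper's algorithm. We claim none of these ideas. What we add is the observation that \algname's unmodified additive bonus is an expected \emph{count} of heads, and the resulting pathwise inequality~\eqref{eq:pathwise}.

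\section{Setting}

We work in the setting of~\cite{mobile}. An episodic MDP has state space $\Scal$, action space $\Acal$, unknown transition kernel $P^\star$, horizon $H$, initial state $s_0$ and unknown cost $c:\Scal\to[0,1]$. The spaces may be discrete or continuous; as usual, they are standard Borel and all maps are measurable.

For a policy $\pi$ and a kernel $P$, let $d^\pi_P$ be the average over $h=0,\dots,H-1$ of the law of $(s_h,a_h)$ when $\pi$ is run in $P$. This is the indexing used in the analysis of~\cite{mobile}. We abbreviate $d^\pi:=d^\pi_{P^\star}$ and write $d(g)$ for the mean of a function $g$ under a distribution $d$. The expected total cost of $\pi$ is thus $V^\pi=H\,d^\pi(c)$.

The expert $\pi^e$ may be stochastic and suboptimal. The learner receives either $N$ independent states drawn from $d^{\pi^e}$, or the states $s_0,\dots,s_{H-1}$ of $N$ independent expert trajectories. Let $\de$ be the empirical distribution of these states. In both cases, for $f:\Scal\to[0,1]$, the number $\de(f)$ is an average of $N$ independent $[0,1]$-valued variables with mean $d^{\pi^e}(f)$.

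\subsection{Function Approximation Setup}

The learner has a finite class $\Fcal$ of discriminators $f:\Scal\to[0,1]$ and a policy class $\Pi$.

\begin{assum}[Realizability]\label{assum:real}
$c\in\Fcal$ and $\pi^e\in\Pi$.
\end{assum}

In~\cite{mobile} the condition $\pi^e\in\Pi$ is invoked inside the proof. Some such condition is necessary, since otherwise $\Pi$ could consist of one bad policy. That paper also assumes that $P^\star$ lies in the model class. We will not need this once the model is calibrated.

\section{Algorithm}

Algorithm~\ref{alg:mobile} restates \algname{} with the bonus prescribed by the main theorem of~\cite{mobile}. Given a model $\Ph_t$ and a bonus $b_t$, it minimizes
\begin{align}\label{eq:objective}
L_t(\pi):=\max_{f\in\Fcal}\left[d^{\pi}_{\Ph_t}(f-b_t)-\de(f)\right].
\end{align}
As in the original proof, $\pi_0$ is chosen by the same rule as the later iterates. The end of Appendix~\ref{app:main} covers an arbitrary $\pi_0$.

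\begin{algorithm}[ht]
\caption{\algname{} (Kidambi, Chang and Sun~\cite{mobile})}\label{alg:mobile}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE From the episodes before $t$, compute a kernel $\Ph_t$ and an uncertainty $\sigma_t:\Scal\times\Acal\to[0,\infty)$.
\STATE Set $b_t:=H\min\{\sigma_t,2\}$ and choose $\pi_t\in\arg\min_{\pi\in\Pi}L_t(\pi)$.
\STATE Run $\pi_t$ for one episode in $P^\star$ and record $s^t_0,a^t_0,\dots,s^t_{H-1},a^t_{H-1},s^t_H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

This section states the theorem and explains the idea of its proof. The model may be fitted in any way that meets the following condition from~\cite{mobile}.

\begin{assum}[Calibrated Model]\label{assum:cal}
For each $t$, with probability at least $1-\delta$,
\[
\big\|\Ph_t(\cdot|s,a)-P^\star(\cdot|s,a)\big\|_1\le\min\{\sigma_t(s,a),2\}\qquad\text{for all }(s,a).
\]
\end{assum}

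\subsection{Regret Bound}

The information gain of~\cite{mobile} is
\[
\Ical_T:=\max_{\mathrm{Alg}}\ \EE_{\mathrm{Alg}}\left[\sum_{t=0}^{T-1}\sum_{h=0}^{H-1}\min\{\sigma_t^2(s^t_h,a^t_h),1\}\right].
\]
The maximum ranges over all adaptive rules for choosing $\pi_t\in\Pi$, of which Algorithm~\ref{alg:mobile} is one.

\begin{theorem}[Main result of~\cite{mobile}, with explicit constants]\label{thm:main}
Under Assumptions~\ref{assum:real} and~\ref{assum:cal}, Algorithm~\ref{alg:mobile} satisfies
\[
\EE\left[\min_{0\le t<T}V^{\pi_t}-V^{\pi^e}\right]
\le\frac1T\sum_{t=0}^{T-1}\EE\left[V^{\pi_t}-V^{\pi^e}\right]
\le\frac{3H^{2.5}\sqrt{\Ical_T}}{\sqrt T}+H\sqrt{\frac{\ln|\Fcal|}{2N}}+H\delta .
\]
\end{theorem}

The original statement asserts~\eqref{eq:original} for a suitable choice of parameters, and any $\delta\le N^{-1/2}$ gives it here.\footnote{For $H\ge2$ we have $\ln(TH|\Fcal|)\ge\ln2$, so the second term of~\eqref{eq:original} absorbs $H\delta$. For $H=1$ all policies have the same cost.} The original proof takes $\delta=1/(HT)$ and ends with the bound $6H^{2.5}\sqrt{\Ical_T/T}+2H\sqrt{\ln(T^3H|\Fcal|)/N}+2/T$. With that same $\delta$, each of our three terms is at most the corresponding one there. Bounds on $\Ical_T$ for particular model classes can therefore be substituted as before.

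Appendix~\ref{app:main} contains the full proof. The idea is to put $u=\min\{\sigma_t/2,1\}$ and to let the model deviate from the environment only when a coin of bias $u(s,a)$ lands heads. Since $b_t=2Hu$ and~\eqref{eq:objective} averages over $H$ steps, the planner is in effect paid $2$ for every head. If there is no head, the simulated trajectory is the real one and nothing is paid. If there is a head, the planner collects at least $2$, which exceeds any possible error in the average cost; this is optimism. It collects at most $2H$, and only when the real trajectory also has a head; this takes the place of the simulation lemma.

\subsection{The Dependence on the Horizon}

Bounding the number of simulated heads by $H$ may look wasteful. Under the present hypotheses it is not.

\begin{proposition}\label{prop:tight}
For all $H\ge3$ and $T,N\ge1$ there is a four-state instance satisfying Assumptions~\ref{assum:real} and~\ref{assum:cal}, with $|\Fcal|=1$ and $\delta=0$, in which $\Ical_T\le216\,T/H^3$ and $V^{\pi_t}-V^{\pi^e}=H-1$ for every $t$.
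\end{proposition}

Letting $N$ and then $H$ grow shows that $2.5$ cannot be replaced in~\eqref{eq:original} by a smaller exponent. The example (Appendix~\ref{app:tight}) uses a calibrated model that never improves, so it does not rule out better bounds for particular estimators or other algorithms.

\section{Conclusions}

This paper derives the regret bound of \algname{} from one coupling of the real and simulated trajectories. The coupling uses nothing about the cost except that its average along a trajectory lies in $[0,1]$. The same proof therefore covers costs and discriminators that depend on $(s,s')$. It also covers a random initial state, which the two runs then share.

\appendix

\section{Analysis of Algorithm~\ref{alg:mobile}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma is the only comparison between model and environment that we need.

\begin{lemma}[Counting Heads]\label{lem:heads}
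Let $u:\Scal\times\Acal\to[0,1]$ satisfy $\|\Ph(\cdot|s,a)-P^\star(\cdot|s,a)\|_1\le2u(s,a)$ for all $(s,a)$, and let $b=2Hu$. Then for every policy $\pi$ and every $f:\Scal\to[0,1]$,
\[
0\ \le\ d^\pi(f)-d^\pi_{\Ph}(f-b)\ \le\ 3H^2\,d^\pi(u).
\]
\end{lemma}

\begin{proof}
At each $(s,a)$, the minimum $P^\star\wedge\Ph$ of the two next-state distributions has mass $1-\frac12\|\Ph-P^\star\|_1\ge1-u$. If $M$ is this minimum normalized to mass one, both distributions dominate $(1-u)M$. Hence there are transition kernels $R,\widehat R$ with\footnote{A distribution whose weight is zero may be taken to be $P^\star(\cdot|s,a)$. For mass functions or densities, $\wedge$ is the pointwise minimum. In general $(P^\star\wedge\Ph)(B)=\inf_C[P^\star(B\cap C)+\Ph(B\setminus C)]$, with $C$ ranging over a countable generating algebra, so these kernels are measurable in $(s,a)$.}
\[
P^\star=(1-u)M+uR,\qquad \Ph=(1-u)M+u\widehat R .
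\]
So either kernel can be sampled by tossing a coin with heads probability $u(s,a)$, then drawing from $M$ on tails and from its own remainder on heads.

Run $\pi$ in this way for $H$ steps in $P^\star$ and in $\Ph$. The two runs share their actions, coins and draws from $M$ up to and including the first head, and continue independently afterwards. Each run on its own has the correct law. Let $K,\widehat K$ be the numbers of heads in the two runs, and let $X,\widehat X\in[0,1]$ be their averages $\frac1H\sum_{h<H}f(s_h)$. Then
\[
\EE X=d^\pi(f),\qquad \EE\widehat X=d^\pi_{\Ph}(f),\qquad \EE K=H\,d^\pi(u),\qquad \EE[2\widehat K]=2H\,d^\pi_{\Ph}(u)=d^\pi_{\Ph}(b).
\]
The lemma is therefore the expectation of
\begin{align}\label{eq:pathwise}
0\ \le\ X-\widehat X+2\widehat K\ \le\ 3HK .
\end{align}
If $K=0$, the runs are identical and all three expressions in~\eqref{eq:pathwise} vanish. If $K\ge1$, the first head is shared, so $1\le\widehat K\le H$ and the middle expression lies between $1$ and $2H+1\le3HK$.
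\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u_t:=\min\{\sigma_t/2,1\}$, so that $b_t=2Hu_t$, and put $\epsilon:=\max_{f\in\Fcal}[d^{\pi^e}(f)-\de(f)]$. When the model of iteration $t$ is calibrated,
\[
d^{\pi_t}(c)-3H^2d^{\pi_t}(u_t)-\de(c)\ \le\ L_t(\pi_t)\ \le\ L_t(\pi^e)\ \le\ \epsilon .
\]
The first step is the upper bound of Lemma~\ref{lem:heads} for $f=c\in\Fcal$. The second holds because $\pi^e\in\Pi$. The third is the lower bound of the lemma for each $f\in\Fcal$. When calibration fails, which has probability at most $\delta$, the leftmost expression is still at most $1-\de(c)\le1+\epsilon$.

Multiply by $H$ and take expectations. We have $H\,\EE\,\de(c)=V^{\pi^e}$, and $H\,d^{\pi_t}(u_t)$ is the conditional mean of $\sum_h u_t(s^t_h,a^t_h)$ given everything before episode $t$. Thus
\begin{align}\label{eq:round}
\EE\left[V^{\pi_t}-V^{\pi^e}\right]\le3H^2\,\EE\sum_{h=0}^{H-1}u_t(s^t_h,a^t_h)+H\,\EE\epsilon+H\delta .
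\end{align}
Since $u_t^2\le\min\{\sigma_t^2,1\}$, Cauchy--Schwarz gives
\[
\EE\sum_{t=0}^{T-1}\sum_{h=0}^{H-1}u_t(s^t_h,a^t_h)\le\sqrt{TH\,\Ical_T}.
\]
For $\EE\epsilon$ we use the standard argument for finite maxima~\cite[Chapter 2]{blm}. Hoeffding's lemma states that $\EE e^{\lambda(\EE Y-Y)}\le e^{\lambda^2/8}$ for every $[0,1]$-valued $Y$ and real $\lambda$. With Jensen's inequality and the independence of the $N$ samples, it gives for all $\lambda>0$
\[
e^{\lambda\EE\epsilon}\le\sum_{f\in\Fcal}\EE\,e^{\lambda[d^{\pi^e}(f)-\de(f)]}\le|\Fcal|\,e^{\lambda^2/(8N)} .
\]
Taking logarithms and optimizing over $\lambda$ yields $\EE\epsilon\le\sqrt{\ln|\Fcal|/(2N)}$. Averaging~\eqref{eq:round} over $t$ now proves the theorem, since a minimum is at most an average.
\end{proof}

\paragraph{Arbitrary initial policy.} If $\pi_0\in\Pi$ is arbitrary and $T\ge2$, average~\eqref{eq:round} over $t=1,\dots,T-1$ only. The bound on the best iterate then holds with $\sqrt{T-1}$ in place of $\sqrt T$.

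\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
Take states $s_0,g$ of cost $0$ and $x,y$ of cost $1$, and let $\Fcal=\{c\}$. Under $P^\star$ the states $g,x,y$ are absorbing, and the two actions lead from $s_0$ to $g$ and to $x$, respectively. Let $\Pi$ consist of the two constant policies: the expert $\pi^e$, which goes to $g$, and $\pi'$, which goes to $x$. Then $V^{\pi'}-V^{\pi^e}=H-1$.

Let $p=2/((H-1)(H-2))\le1$. For every $t$, let $\Ph_t$ agree with $P^\star$ except that it moves from $x$ to $y$ with probability $p$ and otherwise stays at $x$. Let $\sigma_t$ equal $2p$ at $x$, $2$ at $y$, and $0$ elsewhere. This model is always calibrated. A real trajectory never visits $y$ and spends at most $H-1$ of the steps $0,\dots,H-1$ at $x$, so
\[
\Ical_T\le4p^2(H-1)T=\frac{16\,T}{(H-1)(H-2)^2}\le\frac{216\,T}{H^3}.
\]
In the model the expert incurs no cost and collects no bonus. The policy $\pi'$ has average cost $(H-1)/H<1$, and at step $k+1$ it is at $y$ with probability $1-(1-p)^k$. For $k\le H-2$ we have $kp\le1$, so this probability is at least $1-e^{-kp}\ge kp/2$. Hence
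\[
d^{\pi'}_{\Ph_t}(b_t)\ge2\sum_{k=0}^{H-2}\frac{kp}{2}=1 .
\]
It follows that $L_t(\pi')<L_t(\pi^e)$, and Algorithm~\ref{alg:mobile} selects $\pi'$ at every iteration.
\end{proof}

\end{document}
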